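# Batch-Size Thresholds for Contrastive Mixture of Posteriors: Misalignment and Reversed Counterfactuals in Linear CVAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Contrastive Mixture of Posteriors (CoMP) penalty of Foster et al. (2022) bounds the latent misalignment of a conditional VAE from above, and is exact for infinite batches. We ask how large the batches must be in the linear ICA model where counterfactuals are known to be identifiable. We take two equally sized conditions, orthogonal mixing, and linear encoders and decoders with fixed noise variance $\sigma^2$. With penalty weight $\gamma$, dimension $d\to\infty$ and $e^{\rho d}$ batch elements per condition, $\rho>0$, alignment has a sharp threshold at
$$\rho_\gamma=\log(1/\sigma)-\tfrac12\operatorname{arsinh}(\gamma/2).$$
Below it, we construct identifiable latent distributions, with marginals arbitrarily close to Gaussian, for which every global optimum of the expected objective has misalignment of order $d$. The correlation of its counterfactuals with the truth is at most any prescribed $\delta>0$. Above it, every optimum has misalignment $o(d)$ if the marginals are close enough to Gaussian. In one dimension, under a condition that prevents collapse, every finite batch with at least two elements per condition admits an example with correlation $-1$. Finally, for posterior means in a ball, the best upper bound with subexponential second moment becomes tight at alignment when $\rho$ passes two thirds of the channel capacity. CoMP needs the full capacity.

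## 1. Introduction

A common way to predict the response of a cell to a perturbation is to encode the cell, change its condition label $c$, and decode (Lotfollahi et al., 2019). For this to work, the code $\mathbf z$ should be independent of $c$. CoMP (Foster et al., 2022) encourages this independence by comparing two mixtures of the variational posteriors in each training batch.

Three theorems support the method:

1. The expected penalty exceeds a weighted KL divergence between conditions, with equality as the batch grows.
2. Counterfactuals are identifiable for linear decoders and asymmetric, independent, non-Gaussian sources.
3. With infinite batches and flexible encoders, training is consistent when the latent distribution is close enough to the Gaussian prior.

It is natural to hope that the infinite batch is only a convenience. A loose bound can still have the right minimiser, and ranking-based contrastive estimation is consistent with any number of negatives (Ma & Collins, 2018).

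We show that, for linear encoders, the large-batch limit cannot be dropped. Our examples lie inside the model of the identifiability theorem, and CoMP solves all of them with infinite batches. We allow unlimited data and exact optimisation, so the batch size is the only source of error.

Our first example is one-dimensional: the optimum reverses the order of the cells in one condition. Our main result concerns high dimensions. It gives the exact exponential batch size below which optimal encoders can be misaligned by order $d$, even for nearly Gaussian marginals. We then ask how much could be gained by redesigning the bound. For bounded posterior means and penalties with subexponential second moment, the exponent needed for tightness can be cut by one third and no more.

## 2. Background

### 2.1 Linear CVAEs and the CoMP objective

Let $\varphi$ be the standard normal density. For $0<\alpha\le1/2$, let $\mathcal R_d(\alpha)$ be the set of product laws on $\mathbb R^d$ whose marginals have mean zero, variance one and densities satisfying $|r_i/\varphi-1|\le\alpha$. Each such law has $\mathrm{KL}[r\|N(0,I)]\le\alpha^2d$.

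There are two equally likely conditions $c\in\{0,1\}$. The data are $\mathbf x=A_cs$, where $s\sim r$ and $A_c$ is orthogonal. Fix $0<\sigma<1$ and $\gamma>0$. We fit the conditional VAE (CVAE)
$$p(\mathbf z)=N(0,I),\qquad q(\mathbf z|\mathbf x,c)=N(E_c\mathbf x,\sigma^2I),\qquad p(\mathbf x|\mathbf z,c)=N(D_c\mathbf z,\sigma^2I)$$
over **all** matrices $E_c,D_c\in\mathbb R^{d\times d}$. Absorbing $A_c$ into these matrices, we may take $A_c=I$.

A batch has $n$ independent samples from each condition. Put $H(z,\mu)=|z-\mu|^2/(2\sigma^2)$. Let $s_j,s_j'\sim r$ and $\xi\sim N(0,I)$ be independent, and set $z=E_cs_1+\sigma\xi$. The expected CoMP penalty is $\mathcal P=\frac12\sum_c(W_c+X_c)$, where
$$W_c=\mathbb E\log\sum_{j=1}^ne^{-H(z,E_cs_j)},\qquad X_c=-\mathbb E\log\sum_{j=1}^ne^{-H(z,E_{1-c}s_j')}.$$

CoMP maximises the ELBO minus $\gamma\mathcal P$. The optimal decoder is the regression matrix $D_c=E_c^\top(E_cE_c^\top+\sigma^2I)^{-1}$. Substituting it, training minimises
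$$\mathcal L(E_0,E_1)=\frac12\sum_c\operatorname{tr}\ell(E_cE_c^\top)+\gamma\mathcal P,\qquad \ell(\lambda)=\frac12\Big(\lambda+\frac1{\lambda+\sigma^2}\Big).\tag{1}$$
An *optimum* is a global minimiser of (1). One exists because $\mathcal L$ is continuous and, by Proposition 1 below, coercive.

### 2.2 Counterfactual inference

A control cell with latent value $s$ has true counterfactual $s$. The mean of the model's prediction is $D_1E_0s$. We score it by the correlation
$$\operatorname{corr}=\frac{\operatorname{tr}(D_1E_0)}{\sqrt d\,\|D_1E_0\|_F}.$$

Call $r$ *asymmetric* if its marginals are non-Gaussian and no signed permutation other than the identity preserves it. Theorem 2 of Foster et al. (2022), based on Comon (1994), shows that counterfactuals are then identifiable.

Call $r$ *separated* if the numbers $0,|\mathbb Es_1^3|,\dots,|\mathbb Es_d^3|$ differ pairwise by at least $d^{-2}$. Separated laws are asymmetric.

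## 3. The constraint $\mathbf z\perp\!\!\!\perp c$ at finite batch size

Let $q_c$ be the law of $E_cs+\sigma\xi$. The quantity bounded by CoMP is the *misalignment*
$$\mathcal M=\tfrac12\mathrm{KL}[q_0\|q_1]+\tfrac12\mathrm{KL}[q_1\|q_0].$$

Suppose $\mathcal P$ is replaced by $\mathcal M$, as with an infinite batch. The optima are then the pairs $E_c=\sqrt{1-\sigma^2}\,O_c$ with $O_c$ orthogonal and $q_0=q_1$. For asymmetric $r$ this forces $O_0=O_1$, so $\operatorname{corr}=1$. The same conclusion holds at $n=2$ for the unbiased Gaussian-kernel MMD penalty (Gretton et al., 2012).

Finite-batch CoMP also charges for information. Write $\mathcal I(E)$ for the mutual information between $s$ and $Es+\sigma\xi$.

**Proposition 1.** *For every $n$,*
$$\mathcal P\ge\mathcal M+\frac12\sum_c\big(\mathcal I(E_c)-\log n\big)_+.$$

The proof is in Appendix A. Informally, the encoder has two options. It can keep its information below $\log n$, so that the batch mixtures are accurate. Alternatively, it can pay the charge and keep about $\rho_\gamma d$ nats. In the second case, $X_c$ is governed by a few nearest neighbours, which are less dispersed than typical samples. Our main construction uses this change in dispersion to make a distribution look more like its mirror image than like itself.

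## 4. Theory

### 4.1 No finite batch size suffices for every identifiable model

**Theorem 2.** *Let $d=1$ and $16\sigma^2(\sigma^2+2\gamma)<1$. For every $n\ge2$ and $\alpha\in(0,1/2]$, there is an asymmetric $r\in\mathcal R_1(\alpha)$ for which every optimum has $\operatorname{corr}=-1$.*

The proof is in Appendix B. The inequality only serves to keep the encoders away from zero. It holds for $\sigma=0.1$ and $\gamma\le3$. Since $\mathrm{KL}[r\|N(0,1)]\le\alpha^2$, no positive budget on prior misspecification restores consistency in this model at a finite batch size.

### 4.2 A sharp threshold in high dimensions

Theorem 2 uses rare outliers, and the preference for the wrong answer can be tiny. In the next theorem, the misalignment per coordinate stays bounded away from zero.

**Theorem 3.** *Fix $\rho>0$, and let $d\to\infty$ with $(\log n)/d\to\rho$. Put*
$$\rho_0=\log(1/\sigma),\qquad\rho_\gamma=\rho_0-\tfrac12\operatorname{arsinh}(\gamma/2).$$

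*(a) Suppose $\rho<\rho_\gamma$. For every $\alpha\in(0,1/2]$ and $\delta>0$, and all large $d$, there is a separated $r\in\mathcal R_d(\alpha)$ for which every optimum satisfies*
$$\mathcal M=\Omega(d)\qquad\text{and}\qquad\operatorname{corr}\le\delta.$$

*(b) Suppose $\rho>\rho_\gamma$. There is $\alpha>0$ such that every optimum has $\mathcal M=o(d)$, uniformly over $r\in\mathcal R_d(\alpha)$.*

*(c) Suppose $\rho>\rho_0$. Uniformly over $r\in\mathcal R_d(1/2)$, every optimum has $\mathcal M\le e^{-\Omega(d)}$. If $r$ is separated, it also has $\operatorname{corr}\ge1-e^{-\Omega(d)}$.*

Part (a) is proved in Appendix C, and parts (b) and (c) in Appendix D. By (c), the laws constructed in (a) are recovered correctly once the batches are large enough.

The proof of (a) also describes the error. The learned map is close, in normalised Frobenius norm, to a positive multiple of an orthogonal matrix with almost all its squared mass on negative entries.

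### 4.3 How much better can a stochastic upper bound be?

Now let the posterior means in condition $c$ follow any law $P_c$ on the ball $|\mu|^2\le(1-\sigma^2)d$, so that $q_c=P_c*N(0,\sigma^2I)$. This Gaussian channel has capacity $\rho_0$ per coordinate.

Let $T$ be any function of the $2n$ labelled means, possibly randomised.

- $T$ is *valid* if $\mathbb ET\ge\mathcal M$ for all $P_0,P_1$.
- $T$ is *stable* if $\sup_{P_0,P_1}\mathbb ET^2\le e^{o(d)}$.
- The *slack* of $T$ is $\sup_{P_0=P_1}\mathbb ET$.

CoMP is valid and stable.

**Theorem 4.** *Let $d\to\infty$ with $(\log n)/d\to\rho$.*

*(a) If $\rho<\rho_0$, CoMP has slack $\Omega(d)$.*

*(b) If $\rho<\frac23\rho_0$, every valid, stable penalty has slack $\Omega(d)$.*

*(c) If $\rho>\frac23\rho_0$, some valid penalty satisfies $0\le T\le O(d)$ and has slack at most $e^{-\Omega(d)}$.*

The proof is in Appendix E, where we also show that stability cannot be omitted. The penalty in (c) is not differentiable. Its role is to show that the exponent in (b) is exact.

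### 4.4 Interpreting the assumptions in practice

For $\sigma=0.1$ and $\gamma=1$, the alignment threshold is about $7.9^d$. Foster et al. (2022) use this posterior scale, with $d\in\{16,40\}$ and batches of at most 5,500. However, their networks are nonlinear, learn the decoder variance, and sometimes downweight the prior. Our theorems do not say that those experiments fail. They show that asymmetry and near-Gaussian marginals cannot alone justify moderate batches, even in the linear case.

## 5. Discussion & Related Work

**Batch size in variational bounds.** Contrastive lower bounds on information saturate near $\log n$ (Poole et al., 2019; McAllester & Stratos, 2020). Mathieu et al. (2019) observed a related bias in minibatch estimates of the aggregate posterior's entropy. Minibatch transport losses can have the wrong minimiser (Bellemare et al., 2017; see also Fatras et al., 2021). In our examples, the error lies among rotations and reflections of one encoder. These leave both the ELBO and the within-condition term unchanged.

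**Mixtures in high dimensions.** The closest analysis is that of Biroli & Mézard (2024). They compute the leading-order log density of a kernel estimator with exponentially many samples, evaluated at points from the same distribution. The formula is that of the random energy model (Derrida, 1981), and has a counterpart for mismatched codebooks (Dembo & Kontoyiannis, 2002). We rederive the two inequalities we need from that theory and claim no novelty for them. Our contributions are the sign-reversing distribution, the global analysis over all pairs of linear encoders, and the resulting threshold.

**Distribution testing.** The exponent $2/3$ comes from discrete closeness testing (Valiant, 2011; Chan et al., 2014). Theorem 4 transfers it to bounds on posterior mixtures. It uses the heavy-and-light construction of Diakonikolas & Kane (2016) and channel simulation by rejection sampling (Harsha et al., 2010).

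**Conclusion.** A penalty can be a valid and asymptotically exact bound while its finite-batch optimum gives wrong counterfactuals. For linear CVAEs with nearly Gaussian sources, we found the exact exponent at which alignment to order $o(d)$ becomes guaranteed. We have not determined whether counterfactuals are recovered in the window $\rho_\gamma\le\rho\le\rho_0$, whose width is at most $\gamma/4$. The corresponding threshold for nonlinear encoders also remains open.

## References

Bellemare, M. G., et al. The Cramér distance as a solution to biased Wasserstein gradients. arXiv:1705.10743, 2017.

Biroli, G. and Mézard, M. Kernel density estimators in large dimensions. arXiv:2408.05807, 2024.

Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.

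Comon, P. Independent component analysis, a new concept? *Signal Processing*, 1994.

Dembo, A. and Kontoyiannis, I. Source coding, large deviations, and approximate pattern matching. *IEEE Trans. Inf. Theory*, 2002.

Derrida, B. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.

Diakonikolas, I. and Kane, D. M. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

Fatras, K., et al. Minibatch optimal transport distances; analysis and applications. arXiv:2101.01792, 2021.

Foster, A., Vezér, Á., Glastonbury, C. A., Creed, P., Abujudeh, S., and Sim, A. Contrastive Mixture of Posteriors for counterfactual inference, data integration and fairness. *ICML*, 2022. arXiv:2106.08161.

Gallager, R. G. *Information Theory and Reliable Communication*. Wiley, 1968.

Gretton, A., et al. A kernel two-sample test. *JMLR*, 2012.

Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

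Harsha, P., Jain, R., McAllester, D., and Radhakrishnan, J. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.

Ledoux, M. *The Concentration of Measure Phenomenon*. AMS, 2001.

Lotfollahi, M., Naghipourfar, M., Theis, F. J., and Wolf, F. A. Conditional out-of-sample generation for unpaired data using trVAE. arXiv:1910.01791, 2019.

Ma, Z. and Collins, M. Noise contrastive estimation and negative sampling for conditional models. *EMNLP*, 2018.

Mathieu, E., Rainforth, T., Siddharth, N., and Teh, Y. W. Disentangling disentanglement in variational autoencoders. *ICML*, 2019.

McAllester, D. and Stratos, K. Formal limitations on the measurement of mutual information. *AISTATS*, 2020.

Pisier, G. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 1986.

Poole, B., et al. On variational bounds of mutual information. *ICML*, 2019.

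Valiant, P. Testing symmetric properties of distributions. *SIAM J. Comput.*, 2011.

## A. Additional background

We use three standard facts. Throughout, $g$ denotes a standard Gaussian scalar or vector, and $C$ is a constant whose value may change.

**(F1)** If $r\in\mathcal R_d(1/2)$, then $s$ together with any independent standard Gaussians satisfies a log-Sobolev inequality with an absolute constant. This follows from bounded perturbation and tensorisation (Ledoux, 2001, Ch. 5). Hence $\operatorname{Var}F\le C\,\mathbb E|\nabla F|^2$ and $\log\mathbb Ee^{F-\mathbb EF}\le C\operatorname{Lip}(F)^2$.

**(F2)** For smooth Lipschitz $F$, we have $\mathbb Ee^{F(g)-\mathbb EF}\le\mathbb Ee^{\pi^2|\nabla F(g)|^2/8}$ (Pisier, 1986).

**(F3)** The map $\theta\mapsto\mathcal I(\sqrt\theta E)$ is concave and differentiable for $\theta>0$ (Guo et al., 2005).

Let $q$ be the law of $z=Es+\sigma\xi$, and put $\mathcal I_G(E)=\frac12\log\det(I+EE^\top/\sigma^2)$. The difference $\mathcal I_G-\mathcal I$ is the KL divergence from $q$ to the Gaussian with the same covariance. By data processing,
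$$\mathcal I_G(E)-\alpha^2d\le\mathcal I(E)\le\mathcal I_G(E).\tag{2}$$

The information density $\imath=\log[q(z|s)/q(z)]$ equals $-|\xi|^2/2-\log q(z)$ up to a constant. The score $\nabla\log q(z)=-\mathbb E[\xi|z]/\sigma$ has second-moment matrix at most $\sigma^{-2}I$. So (F1) gives
$$\operatorname{Var}\imath=O(d+\|E\|_F^2).\tag{3}$$

**Proof of Proposition 1.** Put $\kappa=\log n+\frac d2\log(2\pi\sigma^2)$, and write $\mathsf h$ for differential entropy. Jensen's inequality gives
$$X_c\ge-\kappa+\mathsf h(q_c)+\mathrm{KL}[q_c\|q_{1-c}].$$
If $\hat q_c$ is the batch mixture, concavity of entropy gives $W_c=\kappa-\mathbb E\,\mathsf h(\hat q_c)\ge\kappa-\mathsf h(q_c)$. Keeping only the term $j=1$ gives
$$W_c\ge-d/2=\kappa-\mathsf h(q_c)+\mathcal I(E_c)-\log n.$$
Add the larger bound on $W_c$ to the bound on $X_c$, and average over $c$. The argument applies to any laws of posterior means with finite second moments. ∎

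The next lemma uses the truncation argument familiar from importance sampling (Chatterjee & Diaconis, 2018).

**Lemma 5.** *Let $\|E\|_F^2=O(d)$, $\tau>0$ and $p=\Pr(\imath>\log n-\tau)$. Then $\mathcal P(E,E)\le Cd\,(e^{-\tau/2}+p)^{1/2}$.*

*Proof.* Put $U=\frac1n\sum_jq(z|s_j')/q(z)$. Jensen's inequality over $s_2,\dots,s_n$ gives
$$\mathcal P(E,E)\le\mathbb E\log(1+e^{\imath}/n)-\mathbb E\log U.$$
By (2) and (3), $\mathbb E\imath^2=O(d^2)$. The first term is therefore at most $e^{-\tau}+Cd\sqrt p$.

Split each ratio in $U$ according to whether it exceeds $ne^{-\tau}$. The large ratios contribute expectation $p$. The others contribute variance at most $e^{-\tau}$ given $z$. Thus $\mathbb E|U-1|\le e^{-\tau/2}+2p$.

On $\{U\ge1/2\}$, use $-\log U\le2|U-1|$. The complement has probability at most $2\mathbb E|U-1|$. There, use $-\log U\le\frac1n\sum_jH(z,Es_j')$, whose right side has $L^2$ norm $O(d)$, and apply Cauchy–Schwarz. ∎

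## B. Proof of Theorem 2

**Optima lie in a fixed compact set.** By joint convexity of KL, $\mathcal P(E,E)\le E^2/\sigma^2$. Put $w=\sigma/\sqrt{\sigma^2+2\gamma}$, which exceeds $4\sigma^2$ by hypothesis. Choosing $E^2=w-\sigma^2$ gives $\min\mathcal L\le1/w$. Since $\mathcal L\ge\ell(E_c^2)/2$, every optimum satisfies
$$0<w/4-\sigma^2\le E_c^2\le4/w.\tag{4}$$

Negating both encoders preserves $\mathcal L$. Negating one changes only $X_0$ and $X_1$. Also $\operatorname{corr}=\operatorname{sign}(E_0E_1)$. It therefore suffices to arrange that $\mathcal P(E_0,E_1)>\mathcal P(-E_0,E_1)$ for all positive $E_0,E_1$ satisfying (4).

**The distribution.** Let $f=\mathbf 1_{[0,1]}-\mathbf 1_{[M,M+1]}$. Define an odd function $\eta$ by $\eta(x)=f(\log x)/x^2$ for $x>0$. It is bounded and compactly supported, and $\int x\eta(x)\,dx=0$. Set
$$r(x)=\varphi(x)+\varepsilon L^{-1}\eta(x/L).$$
For fixed $M,L$ and small $\varepsilon>0$, this is an asymmetric member of $\mathcal R_1(\alpha)$.

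**The effect of a reflection.** Negating $E_0$ in $X_0$ replaces $\varepsilon$ by $-\varepsilon$ in the law of $s_1$. The resulting difference is a polynomial in $\varepsilon$, and its linear term vanishes by parity. Its quadratic term comes from perturbing $s_1$ and one of the $n$ variables $s_j'$.

Put these two variables at $Lx$ and $Ly$, leaving the other $n-1\ge1$ Gaussian. The expected log-sum, multiplied by $2\sigma^2/L^2$, converges uniformly on compact sets to
$$-\min\{E_0^2x^2,(E_0x-E_1y)^2\}=-E_0^2x^2+(2E_0E_1xy-E_1^2y^2)_+.$$
The first term on the right integrates to zero against $\eta(y)$. Treating $X_1$ in the same way gives, uniformly under (4),
$$\mathcal P(E_0,E_1)-\mathcal P(-E_0,E_1)=-\frac{n\varepsilon^2L^2}{2\sigma^2}\big(A+o_{L\to\infty}(1)\big)+O_L(\varepsilon^3),$$
where
$$A=\iint\big[(2E_0E_1xy-E_1^2y^2)_++(2E_0E_1xy-E_0^2x^2)_+\big]\eta(x)\eta(y)\,dx\,dy.$$

The integrand vanishes when $xy<0$. Define $k(u)=2-(2-e^u)_+-(2-e^{-u})_+$. Passing to logarithmic coordinates and using $\int f=0$, we obtain
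$$A=-2E_0E_1\iint k\big(u'-u+\log(E_1/E_0)\big)f(u)f(u')\,du\,du'.$$
Now $k(u)=2\cosh u-2$ for $|u|\le\log2$, and $k(u)=e^{-|u|}$ otherwise. The two diagonal squares contribute a positive amount to the integral, bounded below uniformly in $M$ and under (4). The other two squares contribute $O(e^{-M})$.

Thus $A$ is uniformly negative for large $M$. Choosing $M$, then $L$, then $\varepsilon$ completes the proof. ∎

## C. Proof of Theorem 3(a)

We first show that the Gaussian part of the loss forces both encoders towards a common multiple of the orthogonal group. We then choose a perturbation of size $\varepsilon$ that decides their relative rotation.

Throughout, $\varepsilon$ is small and fixed before $d\to\infty$. Constants in $O(\cdot)$ do not depend on $\varepsilon$, $d$ or the encoders.

### C.1 The Gaussian part

For $m\in(0,1]$, put $t=\sigma^2/m$ and
$$G_c(m)=\mathbb E_{z\sim q_c}\log\mathbb E_{s'}e^{-mH(z,E_{1-c}s')}.$$
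Since $(\sum_j x_j)^m\le\sum_j x_j^m$, Jensen's inequality gives
$$X_c\ge-\big(\log n+G_c(m)\big)/m.\tag{5}$$

Write $r=e^V\varphi^{\otimes d}$ and $\Sigma_c=E_cE_c^\top$. For $z=E_0s+\sigma\xi$, define
$$K=(tI+E_1^\top E_1)^{-1}E_1^\top,\qquad S=(I+E_1^\top E_1/t)^{-1/2},\qquad Y=Kz+Sg.$$
Completing the square gives
$$G_0(m)=-\tfrac12\log\det(I+\Sigma_1/t)-\tfrac12\operatorname{tr}\big[(\Sigma_1+tI)^{-1}(\Sigma_0+\sigma^2I)\big]+\Delta_0,$$
where $\Delta_0=\mathbb E_z\log\mathbb E_ge^{V(Y)}$. Define $\Delta_1$ symmetrically, and put
$$\Phi(\lambda,m)=-\frac12\log\Big(1+\frac\lambda t\Big)-\frac{\lambda+\sigma^2}{2(\lambda+t)},\qquad f_m(\lambda)=\ell(\lambda)-\frac\gamma2-\frac\gamma m\big(\rho+\Phi(\lambda,m)\big).$$

Positive definite matrices satisfy $\operatorname{tr}(A^{-1}B+B^{-1}A)\ge2d$. Apply this to $\Sigma_0+tI$ and $\Sigma_1+tI$. Together with (5) and $W_c\ge-d/2$, it yields
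$$\mathcal L\ge\frac12\sum_c\operatorname{tr}f_m(\Sigma_c)-\frac\gamma{2m}(\Delta_0+\Delta_1)-o(d).\tag{6}$$

Writing $w=\lambda+\sigma^2$, we have
$$2w^2f_m'(\lambda)=w^2-1+\frac\gamma m\left[\frac{w^2}{\lambda+t}+(t-\sigma^2)\frac{w^2}{(\lambda+t)^2}\right].$$
The right side has positive derivative in $\lambda$. So $f_m$ has a unique minimiser $\lambda(m)\in[0,1]$ on $[0,\infty)$, and it depends continuously on $m$. If $\lambda(m)>0$, the minimum is nondegenerate. Since $f_m$ grows linearly, there is then $c_1>0$ with
$$f_m(\lambda')\ge f_m(\lambda(m))+c_1\big(\sqrt{\lambda'}-\sqrt{\lambda(m)}\big)^2\qquad(\lambda'\ge0).\tag{7}$$
This argument also applies when $\gamma=0$.

To choose $m$, define
$$\Theta(\lambda,m)=m\,\partial_m\Phi-\Phi=\frac12\log\Big(1+\frac\lambda t\Big)-\frac{\lambda(t-\sigma^2)}{2(\lambda+t)^2}.$$
At $m=1$, the minimiser solves $w^2+\gamma w=1$. Hence $\Theta(\lambda(1),1)=\rho_\gamma>\rho$. As $m\to0$, we have $\Theta(\lambda(m),m)\to0$. We can therefore fix $m\in(0,1)$ and $\lambda=\lambda(m)>0$ with $\Theta(\lambda,m)=\rho$.

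The function $\Phi(\lambda,\cdot)$ is an average of log-Laplace transforms of nonconstant variables, so it has positive second derivative. Thus $\Theta(\lambda,\cdot)$ has positive derivative. Consequently,
$$\Theta(\lambda,1)>\rho,\qquad\text{and}\qquad m\text{ maximises }m'\mapsto-\frac{\rho+\Phi(\lambda,m')}{m'}.\tag{8}$$
Finally, put
$$a=\sqrt\lambda,\qquad k=\frac\lambda{\lambda+t},\qquad u=\frac{k(t-\sigma^2)}{\lambda+t}>0,\qquad v=1-u\in(k^2,1).$$

### C.2 The latent distribution

Let $(Z,g)$ be centred Gaussian, with variances $v$ and $1$ and covariance $kx$, where $|x|\le1$. For a function $h$, define $\psi_h(x)=\mathbb E[h(Z)h(g)]$.

**Lemma 6.** *For every $\zeta>0$, there is an odd $h\in C_c^\infty(\mathbb R)$ such that*
$$\mathbb E[gh(g)]=\mathbb E[g^3h(g)]=\mathbb Eh'(\sqrt v\,g)=0,\tag{9}$$
$$\psi_h(-1)=-\psi_h(1)\ge1-\zeta,\qquad\psi_h(x)\le(1+\zeta)x^2-x_+^2.\tag{10}$$

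*Proof.* Let $\mathrm{He}_j$ be the monic Hermite polynomials. Take an odd $j\ge\max\{5,\,1+4k^2/u^2\}$, and put
$$h_*=\mathrm{He}_j+\frac{\mathrm{He}_{j+2}}{(j+2)u}.$$
For even $l$, we have $\mathbb E\,\mathrm{He}_l(Z)=(-u)^{l/2}(l-1)!!$. This gives $\mathbb Eh_*'(Z)=0$. The other identities in (9) follow from orthogonality.

Gaussian integration by parts gives $\mathbb E[F(Z)\mathrm{He}_l(g)]=(kx)^l\,\mathbb EF^{(l)}(Z)$. Hence
$$\psi_{h_*}(x)=j!\,k^j\left[-\frac{j-1}2x^j+\frac{(j+1)k^2}{(j+2)u^2}x^{j+2}\right].$$
The first coefficient is at least twice the second in absolute value. So $\psi_{h_*}\le0$ on $[0,1]$, and $\psi_{h_*}(-x)/x^2$ is positive and increasing on $(0,1]$. Rescale $h_*$ so that $\psi_{h_*}(-1)=1$. Then $\psi_{h_*}(x)\le x^2-x_+^2$.

Since $v<1$, we have $\|F(Z)\|_2\le v^{-1/4}\|F(g)\|_2$. After integrating the last constraint by parts, all three constraints in (9) are therefore continuous on $L^2(\varphi)$. A dense subspace meets a closed subspace of finite codimension densely. So $h_*$ is an $L^2(\varphi)$ limit of odd functions $h\in C_c^\infty$ satisfying (9).

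If $F_2$ is orthogonal to all quadratics, Mehler's formula gives
$$|\mathbb E[F_1(Z)F_2(g)]|\le|x|^3\|F_1(Z)\|_2\|F_2(g)\|_2.$$
By bilinearity, $|\psi_h(x)-\psi_{h_*}(x)|\le\zeta x^2$ once $h$ is close enough to $h_*$. Finally, $\psi_h$ is odd because $h$ is. ∎

Fix $\zeta<1/4$ with $\sqrt{3\zeta}<\delta/2$. Take $h$ from the lemma, and write $\psi=\psi_h$. Also fix an odd $h^\circ\in C_c^\infty$ with $\mathbb E[gh^\circ(g)]=0$ and $\mathbb E[g^3h^\circ(g)]=1$. Our example has marginals
$$r_i=(1+\varepsilon h_i)\varphi,\qquad h_i=h+\varepsilon(i/d)h^\circ.$$
These have mean zero, variance one and third moment $\varepsilon^2i/d$. For small $\varepsilon$ and large $d$, their product is a separated member of $\mathcal R_d(\alpha)$.

### C.3 An expansion valid for all encoders

Let $O_c$ be an orthogonal polar factor of $E_c$, and put
$$R=O_1^\top O_0,\qquad N=\sum_c\|E_c-aO_c\|_F^2,\qquad\Psi(R)=\sum_{i,l}\psi(R_{il}).$$

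**Lemma 7.** *There is a constant $b$ such that, for all $E_0,E_1$,*
$$\sum_i\mathbb Eh_i(Y_i)=\varepsilon\Psi(R)+O(\varepsilon^2d+N),\tag{11}$$
$$\Delta_0\le\varepsilon^2\big(\Psi(R)+bd\big)+O(\varepsilon^{5/2}d+\varepsilon N).\tag{12}$$
*For the pair $(aI,-aI)$, uniformly for $m'$ near $m$,*
$$\Delta_0(m')=\varepsilon^2d\,Q(m')+O(\varepsilon^3d),\tag{13}$$
*where $Q$ is continuous and $Q(m)=\psi(-1)+b$.*

*Proof.* A star denotes the quantity computed from $(aO_0,aO_1)$, using the same $(s,\xi,g)$. Thus
$$Y^*=kRs+\frac{a\sigma}{\lambda+t}O_1^\top\xi+\sqrt{1-k}\,g,$$
and each $Y_i^*$ has variance $v$.

The singular value decomposition of $E_1$ shows that $\|K\|_{\rm op}=O(1)$, that $\|S\|_{\rm op}$ and $\|S-S^*\|_{\rm op}$ are at most one, and that $\|K-K^*\|_F^2+\|S-S^*\|_F^2=O(N)$. Using $KE_0-aK^*O_0=K(E_0-aO_0)+a(K-K^*)O_0$, we obtain
$$\mathbb E|Kz-K^*z^*|^2=O(N),\qquad\sum_i\eta_i^2=O(N),\quad\text{where }\eta_i=\|Y_i-Y_i^*\|_2.\tag{14}$$

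*Step 1: one coordinate.* The moments of $h_l\varphi$ of orders $0,1,2$ vanish. So $h_l\varphi=-\beta_l'''$, where the functions $\beta_l$ are uniformly bounded and supported in a fixed interval. Similarly $h\varphi=-\beta'''$, and $\beta_l=\beta+O(\varepsilon)$.

Consider $y=\langle p,s\rangle+p'g$, with variance $v'\le4$. Start from Gaussian $s$ and change its marginals to $r_l$ one at a time. By three integrations by parts, the $l$th change adds
$$\varepsilon p_l^3\int\beta_l(x)\,\mathbb EF'''(p_lx+\text{remaining terms})\,dx$$
to $\mathbb EF(y)$. As $\sum_l|p_l|^3\le8$,
$$\mathbb EF(y)=\mathbb EF(\sqrt{v'}g)+O(\varepsilon\|F'''\|_\infty).\tag{15}$$

Now take $F=h_i$, whose centred Gaussian expectation is zero. Apply (15) again to make the remaining terms in each increment Gaussian. This gives
$$\mathbb Eh_i(y)=\varepsilon\sum_lp_l^3\,\chi(p_l,v'-p_l^2)+O(\varepsilon^2),\qquad\chi(p,w)=\int\beta(x)\,\mathbb Eh'''(px+\sqrt w\,g)\,dx.$$
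The function $\chi$ is bounded and Lipschitz. Hence the sum is a Lipschitz function of $(p,v')\in\ell^2\times\mathbb R$ on our bounded set, uniformly in $d$. For $y=Y_i^*$, undoing the integrations by parts shows that it equals $\sum_l\psi(R_{il})$.

The number $\eta_i$ is the Euclidean distance between the coefficient vectors of $Y_i$ and $Y_i^*$. If $\eta_i\le1$, the error in replacing one by the other is thus $O(\varepsilon^2+\varepsilon\eta_i)$. If $\eta_i>1$, all terms are $O(1)$. In both cases,
$$\mathbb Eh_i(Y_i)=\varepsilon\sum_l\psi(R_{il})+O(\varepsilon^2+\eta_i^2).$$
Summing proves (11).

Also $\mathbb Eh_i(Y_i)^2=b_1+O(\varepsilon+\eta_i)$, where $b_1=\mathbb Eh(\sqrt v\,g)^2$. Expanding $V(Y)=\sum_i\log(1+\varepsilon h_i(Y_i))$ gives
$$\mathbb EV(Y)=\varepsilon^2\big(\Psi(R)-b_1d/2\big)+O(\varepsilon^3d+\varepsilon N).\tag{16}$$

*Step 2: fluctuations for the starred pair.* Put $U=V(Y)-\mathbb E_gV(Y)$, so that $\Delta_0=\mathbb EV(Y)+\mathbb E\log\mathbb E_ge^U$. Given $(s,\xi)$, the variable $U^*$ is a sum of $d$ independent centred terms of size $O(\varepsilon)$. For $1\le\nu\le2$, Taylor expansion and (15) give
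$$\mathbb E\log\mathbb E_ge^{\nu U^*}=\tfrac12\nu^2\varepsilon^2b_2d+O(\varepsilon^3d).\tag{17}$$
Here $b_2$ is the mean of $\operatorname{Var}_gh(y+\sqrt{1-k}\,g)$ over $y\sim N(0,v-1+k)$.

Set $b=(b_2-b_1)/2$. So far we have not used the last identity in (9). Equations (16) and (17) therefore hold uniformly for nearby $m'$, with coefficients continuous in $m'$. Taking $N=0$ and $R=-I$ proves (13).

*Step 3: fluctuations for a general pair.* Put $J=S-S^*$. Then
$$\nabla_g(U-U^*)=S\big(\nabla V(Y)-\nabla V(Y^*)\big)+J\nabla V(Y^*).$$
The Hessian of $V$ has operator norm $O(\varepsilon)$. By (15) and the last identity in (9), each entry of $\mathbb E\nabla V(Y^*)$ is $O(\varepsilon^2)$. With $\Xi=(\nabla V(Y^*)-\mathbb E\nabla V(Y^*))/\varepsilon$, it follows that
$$|\nabla_g(U-U^*)|^2\le C\varepsilon^2\big(|Kz-K^*z^*|^2+|Jg|^2+|J\Xi|^2+\varepsilon^2d\big).\tag{18}$$

The vector $\Xi$ is centred and $O(1)$-Lipschitz in $(s,\xi,g)$. For small $\tau>0$ and an independent Gaussian vector $g'$, (F1) gives
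$$\mathbb Ee^{\tau|J\Xi|^2}=\mathbb Ee^{\sqrt{2\tau}\langle J^\top g',\Xi\rangle}\le\mathbb Ee^{C\tau|J^\top g'|^2}\le e^{C'\tau\|J\|_F^2}.$$
The same bound holds with $g$ in place of $\Xi$.

Put $\theta=\sqrt\varepsilon$, and apply (F2) to $(U-U^*)/\theta$ given $(s,\xi)$. The first and last terms of (18) do not depend on $g$, so they leave the inner expectation. For the other two, use Jensen's inequality over $(s,\xi)$, then Cauchy–Schwarz and the last display. With (14), this yields
$$\mathbb E\log\mathbb E_ge^{(U-U^*)/\theta}=O(\varepsilon N+\varepsilon^3d).$$
Hölder's inequality gives
$$\log\mathbb E_ge^U\le(1-\theta)\log\mathbb E_ge^{U^*/(1-\theta)}+\theta\log\mathbb E_ge^{(U-U^*)/\theta}.$$
Combining these bounds with (16) and (17) proves (12). ∎

Since $\Psi(R^\top)=\Psi(R)$, the bound (12) also holds for $\Delta_1$. Insert both into (6) and use (7). For small $\varepsilon$, every pair of encoders satisfies
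$$\mathcal L\ge df_m(\lambda)+\frac{c_1}4N-\frac{\gamma\varepsilon^2}m\big(\Psi(R)+bd\big)-O(\varepsilon^{5/2}d)-o(d).\tag{19}$$

### C.4 The value of the reversed pair

**Lemma 8.** *There is a function $\omega(\varepsilon)\to0$ as $\varepsilon\to0$ such that*
$$\mathcal L(aI,-aI)\le df_m(\lambda)-\frac{\gamma\varepsilon^2d}m\big(\psi(-1)+b-\omega(\varepsilon)\big)+o(d).$$

*Proof.* For this pair, $W_0=W_1$ and $X_0=X_1$. By (2) and (8), $\mathbb E\imath\ge\log n$ for small $\varepsilon$ and large $d$. Jensen's inequality and (3) give
$$W_0\le-d/2+\mathbb E\log(1+ne^{-\imath})\le-d/2+O(\sqrt d).$$

Put $\bar G=G_0/d$. By (13), $\bar G=\Phi(\lambda,\cdot)+\varepsilon^2Q+O(\varepsilon^3)$ near $m$. Since $\bar G$ is convex, $\bar G'=\partial_m\Phi+O(\varepsilon)$ there. We can thus choose $m'=m+O(\varepsilon)$ with
$$m'\bar G'(m')-\bar G(m')=\rho-\varepsilon^3.$$

Write $H=H(z,-as')$ and $\mathcal Z(z)=\mathbb E_{s'}e^{-m'H}$. Given $z$, tilt the law of $s'$ by $e^{-m'H}/\mathcal Z(z)$. Under the resulting joint law, both $H$ and $\log\mathcal Z$ are sums of $d$ independent terms of bounded variance. Their means are $-d\bar G'(m')$ and $d\bar G(m')$.

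By Chebyshev's inequality, with probability $1-o(1)$ over $z$, we have $\log\mathcal Z\ge d\bar G(m')-d^{2/3}$, and the event
$$|H+d\bar G'(m')|\le d^{2/3}$$
has tilted probability at least $1/2$. Undoing the tilt, this event has probability at least $e^{-(\rho-\varepsilon^3)d-o(d)}$ under $r$.

With probability $1-o(1)$, one of the $n$ samples therefore lies in the event. Otherwise, bound the smallest energy by the first, whose $L^2$ norm is $O(d)$. This gives
$$X_0\le\mathbb E\min_jH(z,-as_j')\le-d\bar G'(m')+o(d)=-\frac d{m'}\big(\rho-\varepsilon^3+\bar G(m')\big)+o(d).$$
Substitute the expansion of $\bar G$. Then use (8) and the continuity of $Q$. ∎

### C.5 Completing the proof

Compare an optimum with the reversed pair. By (19) and Lemma 8, for small $\varepsilon$ and then large $d$,
$$\frac{c_1m}{4\gamma\varepsilon^2}N+d\psi(-1)-\Psi(R)\le\zeta d.$$
Since $\sum_{i,l}R_{il}^2=d$, (10) now gives
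$$N=O(\varepsilon^2d),\qquad\sum_{i,l}(R_{il})_+^2\le3\zeta d,\qquad\Psi(R)\ge(1-2\zeta)d.\tag{20}$$

**Counterfactuals.** By Cauchy–Schwarz, $\operatorname{tr}R\le\sqrt{3\zeta}\,d$. The singular value argument used for (14) gives
$$\Big\|D_1E_0-\frac\lambda{\lambda+\sigma^2}R\Big\|_F=O(\sqrt N).$$
Hence $\operatorname{corr}\le\sqrt{3\zeta}+O(\varepsilon)\le\delta$.

**Misalignment.** Use the test function $F(z)=\sum_i\mathbb E_gh_i((Kz+Sg)_i)$. Apply (11) to the pairs $(E_0,E_1)$ and $(E_1,E_1)$. With (10) and (20), this gives
$$\mathbb E_{q_0}F-\mathbb E_{q_1}F=\varepsilon\big(\Psi(R)-d\psi(1)\big)+O(\varepsilon^2d)\ge\varepsilon d.$$
Since $\|KE_1\|_{\rm op}\le1$, the function $F(E_1s+\sigma\xi)$ is $O(\sqrt d)$-Lipschitz in $(s,\xi)$. By (F1) and the Donsker–Varadhan inequality,
$$\mathrm{KL}[q_0\|q_1]\ge\sup_{\tau>0}(\tau\varepsilon d-C\tau^2d)=\Omega(\varepsilon^2d).\qquad∎$$

## D. Proof of Theorem 3(b) and (c)

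### D.1 Part (c)

Put $a=\sqrt{1-\sigma^2}$, so that $a^2$ minimises $\ell$. For $E=aI$, the variable $\imath$ is a sum of independent terms. Each is within $\log2$ of a fixed quadratic in uniformly sub-Gaussian variables. Also $\mathbb E\imath\le\rho_0d$.

Bernstein's inequality and Lemma 5, with $\tau=(\rho-\rho_0)d/2$, give $\mathcal P(aI,aI)\le e^{-\Omega(d)}$. By Proposition 1 and the case $\gamma=0$ of (7), every optimum therefore satisfies
$$\mathcal M+\sum_c\|E_c-aO_c\|_F^2\le e^{-\Omega(d)}.$$

Now let $r$ be separated. Put $\kappa_i=\mathbb Es_i^3$ and $\mathcal K=\sum_i\kappa_ie_i^{\otimes3}$. The third-moment tensor of $q_c$ is $E_c^{\otimes3}\mathcal K$, and its sixth moments are polynomial in $d$. Pinsker's inequality and Cauchy–Schwarz give
$$\|R^{\otimes3}\mathcal K-\mathcal K\|_F\le e^{-\Omega(d)},\qquad R=O_1^\top O_0.$$

Contract each tensor with itself over two indices. With $\Lambda=\operatorname{diag}(\kappa_i^2)$, we get $\|R\Lambda-\Lambda R\|_F\le e^{-\Omega(d)}$. The diagonal entries of $\Lambda$ differ by at least $d^{-4}$, so $R$ is exponentially close to a diagonal sign matrix. The $(i,i,i)$ entries of the tensor inequality force every sign to be positive. Thus $\|D_1E_0-a^2I\|_F\le e^{-\Omega(d)}$. ∎

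### D.2 Part (b)

By (c), we may assume $\rho\le\rho_0$. Choose $\gamma'\in[0,\gamma)$ with $\rho_{\gamma'}=\rho$, and put $\lambda=\sigma^2(e^{2\rho}-1)>0$. Let $E^\circ$ minimise
$$\mathcal J(E)=\operatorname{tr}\ell(EE^\top)+\gamma(\mathcal I(E)-\log n)_+.$$
Proposition 1 gives $\mathcal L\ge\mathcal J(E^\circ)+\gamma\mathcal M$. It suffices to find a pair with loss at most $\mathcal J(E^\circ)+o(d)$.

Let $\lambda_i$ be the eigenvalues of $E^\circ E^{\circ\top}$. By (2), $\mathcal J(E^\circ)\le\mathcal J(\sqrt\lambda I)\le d\ell(\lambda)+o(d)$. For a lower bound, use $\gamma x_+\ge\gamma'x$, then (2), then (7) with $m=1$ and weight $\gamma'$. Comparing the bounds gives
$$\sum_i(\sqrt{\lambda_i}-\sqrt\lambda)^2\le C\alpha^2d+o(d).\tag{21}$$

Put $j(\theta)=\mathcal I(\sqrt\theta E^\circ)$. By (F3), $j'(1)\ge(j(1+\alpha)-j(1))/\alpha$. The Gaussian counterpart of $j$ has second derivative at most $d/2$ in absolute value for $\theta\ge1$. So (2) gives
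$$j'(1)\ge\sum_i\frac{\lambda_i}{2(\lambda_i+\sigma^2)}-2\alpha d.$$
By (21), $j'(1)=\Omega(d)$ when $\alpha$ is small.

Suppose $\mathcal I(E^\circ)>\log n$, and put $w=\lambda+\sigma^2$. The last display and (21) imply
$$\frac{d}{d\theta}\mathcal J(\sqrt\theta E^\circ)\Big|_{\theta=1}\ge d\,\frac{\lambda(w^2+\gamma w-1)}{2w^2}-C\alpha d-o(d).$$
Since $w^2+\gamma'w=1$ and $\gamma>\gamma'$, this is positive for small $\alpha$ and large $d$. That contradicts minimality, so $\mathcal I(E^\circ)\le\log n$.

Set $E=\sqrt{1-d^{-1/4}}\,E^\circ$. This changes $\operatorname{tr}\ell$ by $o(d)$. By concavity, $\mathcal I(E)\le\log n-\Omega(d^{3/4})$. Equation (3), Chebyshev's inequality and Lemma 5 with $\tau=d^{2/3}$ give $\mathcal P(E,E)=o(d)$. Hence $\mathcal L(E,E)\le\mathcal J(E^\circ)+o(d)$. ∎

## E. Proof of Theorem 4

We use two published results.

- **Gaussian coding** (Gallager, 1968, §7.4). For $0<R<\rho_0$, the ball contains $k=\lceil e^{Rd}\rceil$ points with disjoint decoding sets. After adding $N(0,\sigma^2I)$ noise, each point leaves its own set with probability at most $e^{-\Omega(d)}$.
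- **Closeness testing** (Chan et al., 2014). Equality of two laws on $k$ points can be distinguished from total variation distance at least $\epsilon$, with error at most $1/3$, using $O(k^{2/3}\epsilon^{-4/3}+k^{1/2}\epsilon^{-2})$ samples.

**Part (a).** Let $P_0=P_1$ be uniform on a code with $\rho<R<\rho_0$. By Fano's inequality, the information between mean and code is $Rd-o(d)$. Apply Proposition 1.

**Part (b).** Choose $\rho<\rho'<2R/3$ with $R<\rho_0$. Take a code of size $k=\lceil e^{Rd}\rceil$, and put $\nu=e^{\rho'd}$ and $x=\nu/k$.

Independently assign each codeword a pair of weights, one for each condition. With probability $x$, the pair is $(1,1)$. Otherwise:

- in the *aligned* ensemble, it is $(x,x)$;
- in the *misaligned* ensemble, it is $(2x,0)$ or $(0,2x)$ with equal probability.

Normalise the weights to obtain $P_0$ and $P_1$, using a fixed law if the total weight is zero.

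In the misaligned ensemble, with probability $1-o(1)$, $P_0$ puts mass at least $1/3$ on codewords omitted by $P_1$. Their decoding sets have total $q_0$-mass at least $1/4$ and total $q_1$-mass at most $e^{-\Omega(d)}$. So $\mathcal M=\Omega(d)$. By validity, the ensemble average of $T$ is $\Omega(d)$.

Next, draw independent Poisson counts with the weights as means. For one codeword, the two ensembles give equal probability to each pair of counts $(i,j)$ with $i+j\le1$. For other pairs, the probabilities differ by at most $(2x)^{i+j}/(i!j!)$. Both are at least $xe^{-2}/(i!j!)$. The chi-squared divergence is therefore $O(x^3)$ per codeword, and the total variation distance between the full count arrays is
$$O(\sqrt{kx^3})=O(\nu^{3/2}/k)=e^{-\Omega(d)}.$$

By Chebyshev's inequality, each condition has at least $n$ counts except with probability $O(1/\nu)$. Order its observations randomly and keep the first $n$. Given the weights and totals, these are independent samples from $P_c$. The two ensemble laws of a batch are thus within total variation $e^{-\Omega(d)}$.

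By stability and Cauchy–Schwarz, the two averages of $T$ differ by $o(1)$. Some aligned pair therefore has $\mathbb ET=\Omega(d)$.

**Part (c).** Fix a small $u>0$. Put $M=e^{(\rho_0+u)d}$ and $k=\lceil dM\rceil$, and draw $Z_1,\dots,Z_k$ from the prior $p$.

For each mean $\mu$ in the batch, independently scan this list. Accept index $l$ with probability $\min\{1,q(Z_l|\mu)/(Mp(Z_l))\}$. Record the first accepted index, or $0$ if there is none.

For $z=\mu+\sigma\xi$,
$$\log\frac{q(z|\mu)}{p(z)}=\rho_0d+\frac{|\mu+\sigma\xi|^2-|\xi|^2}2.$$
Uniformly on the ball, this exceeds $\log M$ with probability $e^{-\Omega(d)}$. Averaged over the list, each trial therefore succeeds with probability at least $1/(2M)$. The selected point has law within total variation $e^{-\Omega(d)}$ of $q(\cdot|\mu)$.

Given the list, the indices in condition $c$ are independent samples from a law $\pi_c$ on $k+1$ points. If $P_0=P_1$, then $\pi_0=\pi_1$. In general, data processing gives
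$$\mathrm{TV}(q_0,q_1)\le\mathbb E\,\mathrm{TV}(\pi_0,\pi_1)+e^{-\Omega(d)}.$$

Run the closeness test with $\epsilon=e^{-ud}$, repeating it $O(d)$ times to reduce the error to $e^{-d}$. This needs $O(dk^{2/3}e^{2ud})$ samples, which is at most $n$ for small $u$ and large $d$. It follows that
$$\mathrm{TV}(q_0,q_1)\le\Pr(\text{reject})+e^{-\Omega(d)}.$$

Since the means lie in the ball, $|\log(q_0/q_1)(z)|\le(2\sqrt d|z|+d)/\sigma^2$. Split $\mathcal M=\frac12\int(q_0-q_1)\log(q_0/q_1)$ at $|z|=3\sqrt d$. This gives $\mathcal M\le Cd\,\mathrm{TV}(q_0,q_1)+e^{-\Omega(d)}$. For a small enough $c_2>0$, the penalty
$$T=Cd\,\mathbf 1\{\text{reject}\}+e^{-c_2d}$$
is therefore valid, with slack at most $Cde^{-d}+e^{-c_2d}$. ∎

**Stability is necessary.** Take three posterior densities $f_1,f_2,f_3$ from condition $0$ and three densities $f_1',f_2',f_3'$ from condition $1$. Independence and Jensen's inequality give
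$$\mathbb E\int\frac{(f_1-f_1')(f_2-f_2')}{f_3'}=\int(q_0-q_1)^2\,\mathbb E\frac1{f_3'}\ge\chi^2(q_0\|q_1)\ge\mathrm{KL}[q_0\|q_1].$$
The integrals converge because the means are bounded. Symmetrising gives a valid penalty with zero slack at $n=3$. By part (b), it cannot be stable.
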